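# Matching-Pursuit Sampling of Bandlimited Graph Signals Can Amplify Noise Exponentially for Every Residual Node and for Random Residuals

Claude

*Autonomous unpublished manuscript*

**Abstract.** The iterative selection sampling algorithm of Hashemi, Shafipour, Vikalo and Mateos chooses nodes by running orthogonal matching pursuit on a single residual vector. Its authors left open how the choice of this residual affects noise amplification. We determine the worst-case exponential rate when a signal of bandwidth $k$ is sampled at exactly $k$ nodes of a weighted graph whose $N\ge 2k$ nodes have equal leverage scores. Unless the residual vanishes early, the amplification is at most $\sqrt N\,2^k$. For every large $k$, we construct a graph with $N\le16k^2$ on which it is at least $2^{k-4k^{4/5}}$ for every choice of the residual node. For every $\varepsilon>0$ and infinitely many $k$, we construct a second graph, of size polynomial in $k$, on which a Gaussian residual gives amplification at least $2^{(1-\varepsilon)k}$ with probability tending to one. In contrast, if the Gaussian residual is redrawn in every iteration, the expected logarithm of the amplification is $O(\sqrt k\log^3N)$.

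**Keywords:** graph signal processing, sampling, orthogonal matching pursuit, tight frames, lower bounds

## 1 Introduction

A signal on a graph with $N$ nodes is bandlimited if it lies in the span of $k$ prescribed eigenvectors of the adjacency matrix or the Laplacian. Let $U\in\mathbb R^{N\times k}$ contain these orthonormal eigenvectors, and let $U_S$ consist of the rows indexed by a set $S$ of $k$ nodes. The signal can be recovered from its values on $S$ exactly when $U_S$ is invertible. Errors in those values are then magnified by up to
$$\Gamma(S)=\|U_S^{-1}\|.$$

Hashemi, Shafipour, Vikalo and Mateos [1] select $S$ in $O(Nk^2)$ operations by orthogonal matching pursuit (OMP) [2]. The target of the pursuit is one row of $U$, that of the *residual node*. With $k$ samples, their error bound [1, Proposition 1] equals $\Gamma(S)$ times the noise level, but they do not bound $\Gamma(S)$. They observe experimentally that the residual node matters and leave its analysis to future work.

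One might hope to obtain a stability guarantee by choosing the residual node well, by trying all $N$ nodes, or by starting from a random vector. We show that none of these improves the worst-case exponential rate.

### 1.1 Related work

The smallest singular value of $U_S$ is a standard design criterion in graph sampling [3, 4]. A set with $\Gamma(S)\le\sqrt{1+k(N-k)}$ always exists [5], and Osinsky [6] finds one in $O(Nk^2)$ operations; see also [7].

OMP belongs to the same family of selection rules as Gaussian elimination with partial pivoting, whose worst-case growth is $2^{k-1}$ [8]. Sorensen and Embree [9] transfer this growth to the discrete empirical interpolation method (DEIM), for a specially chosen ordered basis. Shah and Urschel [10] show that it persists for sparse matrices, and they also study randomly drawn pivots. In these lower bounds, the vectors that drive the selection are designed by the adversary.

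Random driving vectors usually behave much better. Partial pivoting has polynomial growth with high probability on Gaussian matrices [11, 12], and random mixing removes the classical bad cases in experiments [13]. We know of no earlier exponential lower bound for OMP on an equal-norm tight frame that holds for every row as the target, or for a random target.

### 1.2 Contribution

We consider graphs on which all rows of $U$ have the same norm, so that instability cannot come from selecting short rows. Table 1 summarizes the results. The upper bound $\sqrt N2^k$ is the classical pivoting argument. The contributions are the two lower bounds and the bound for a redrawn residual.

**Table 1.** Worst-case noise amplification with $k$ samples, equal leverage scores, and $N\ge2k$ polynomial in $k$. The bound $\sqrt N2^k$ assumes that the residual does not vanish early.

| Residual | Lower bound | Upper bound |
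|---|---|---|
| Best of all $N$ residual nodes | $2^{k-4k^{4/5}}$ for large $k$ (Theorem 1) | $\sqrt N\,2^k$ |
| One Gaussian vector | $2^{(1-\varepsilon)k}$ with high probability, for infinitely many $k$ (Theorem 2) | $\sqrt N\,2^k$ |
| A new Gaussian vector in each iteration | not studied here | $\mathbb E\log\Gamma=O(\sqrt k\log^3N)$ (Theorem 3) |

Theorem 2 is the main result. Its graph is fixed before the residual is drawn. The graph uses a small fraction of the iterations to erase the randomness of the residual and steer it toward a prescribed direction. From that direction, OMP selects a long chain of nearly dependent rows.

### 1.3 Organization

Section 2 describes the model and the algorithm. Section 3 treats residual nodes, and Section 4 treats random residuals. Section 5 concludes. The longer proofs are in the appendices.

## 2 Preliminaries

### 2.1 Notations

The norm $\|\cdot\|$ is the Euclidean or spectral norm, and $\Pi_X$ is the orthogonal projection onto a subspace $X$. The rows of $U$, written as column vectors, are $u_1,\dots,u_N$. The projection onto the orthogonal complement of the rows indexed by $S$ is $P_S^\perp$. We set $\Gamma(S)=\infty$ if $U_S$ is singular. Logarithms are natural unless a base is shown.

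If $v$ is uniform on the unit sphere of a $p$-dimensional subspace and $z$ is fixed, then [14]
$$\Pr\{|v^\top z|>a\|z\|\}\le2e^{-pa^2/2}.\tag{1}$$

### 2.2 Bandlimited signals and tight frames

The *leverage score* of node $j$ is $\|u_j\|^2$. We call $U$ *flat* if all leverage scores equal $k/N$. The next lemma reduces the construction of graphs to the construction of frames.

**Lemma 1.** *Let $v_1,\dots,v_N\in\mathbb R^k$ be unit vectors such that $\sum_jv_j=0$ and $\sum_jv_jv_j^\top$ is a multiple of $I$. Let $U$ have rows $u_j=\sqrt{k/N}\,v_j$. Then there is a complete graph, with weights in $[1/2,3/2]$, for which the columns of $U$ are orthonormal eigenvectors of the $k$ smallest nonzero Laplacian eigenvalues. One can require either that these eigenvalues are simple or that the graph is regular. In the regular case the columns are also adjacency eigenvectors.*

*Proof.* Taking traces gives $U^\top U=I$, and $U^\top\mathbf 1=0$ by assumption. Let $\Lambda$ be diagonal with entries in $(0,1/2]$, and give edge $ij$ the weight $1+u_i^\top\Lambda u_j$. The Laplacian is $NI-\mathbf 1\mathbf 1^\top-U\Lambda U^\top$, with eigenvalues $0$, $N-\Lambda_{aa}$ and $N$. Take distinct entries for the first option and $\Lambda=I/2$ for the second. ∎

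### 2.3 Iterative selection sampling

**Algorithm 1** ([1], with $k$ samples). Start from $S=\emptyset$ and a residual $r_0\ne0$. For $i=1,\dots,k$:

1. Add to $S$ an eligible node $s_i\notin S$ that maximizes the *score* $|u_j^\top r_{i-1}|/\|u_j\|$.
2. Set $r_i=P_S^\perp r_0$.

In [1], $r_0=u_\ell$ for a residual node $\ell$, and every node except $\ell$ is eligible. When $r_0$ is a random vector, all nodes are eligible.

After $k$ independent rows have been selected, the residual is zero and the rule no longer distinguishes between nodes. We therefore consider only $k$ samples. Arithmetic is exact, and our theorems hold for every way of breaking ties.

## 3 Sampling with a Residual Node

### 3.1 An upper bound

**Proposition 1.** *If $U$ is flat, $N\ge2k$, and $r_0,\dots,r_{k-1}$ are nonzero, then Algorithm 1 returns a set with $\Gamma(S)\le\sqrt N\,2^k$.*

*Proof.* See Appendix A. ∎

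**Remark 1.** The condition on the residuals is needed, and the invertibility statement [1, Theorem 1] requires it as well. Take two disjoint triangles, with the band spanned by their indicator vectors. The first selected row equals $u_\ell$, so $r_1=0$. The second selection may then be the remaining node of the same triangle. Our lower bounds do not use this degeneracy: the nearly dependent rows are selected while the residual is nonzero.

### 3.2 A chain of nearly dependent rows

Both lower bounds use a bidiagonal analogue of Wilkinson's example [8]. Let $f_1,\dots,f_n$ be orthonormal, let $0<\theta<1$ and $1\le\beta<1+\theta$, and put $\Delta=1+\theta-\beta$. Define
$$t_1=f_1,\qquad t_j=\frac{f_j-\beta f_{j-1}}{\sqrt{1+\beta^2}}\quad(2\le j\le n),\qquad c_i=\sum_{j=i}^n\theta^{j-i}f_j .\tag{2}$$
We call the unit vectors $t_1,\dots,t_n$ the *chain*.

**Lemma 2.** *For $1\le i\le n$, the following hold.*

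1. *The vectors $t_1,\dots,t_{i-1}$ span the same space as $f_1,\dots,f_{i-1}$, and $c_1-\theta^{i-1}c_i$ lies in this space. Also $\|c_i\|\le(1-\theta)^{-1/2}$.*
2. *We have $1/3\le t_i^\top c_i\le1$, and $|t_j^\top c_i|\le t_i^\top c_i-\Delta/3$ for $j\ne i$.*
3. *A square matrix whose rows include $t_1,\dots,t_n$, up to sign, has a singular value at most $\beta^{1-n}$.*

*Proof.* Part 1 follows from (2). Put $\nu=\sqrt{1+\beta^2}\le3$. Then $t_1^\top c_1=1$ and $t_i^\top c_i=1/\nu$ for $i>1$. For $j<i$ we have $t_j^\top c_i=0$, and for $j>i$,
$$|t_j^\top c_i|=\theta^{j-i-1}(\beta-\theta)/\nu\le(1-\Delta)/\nu .$$
This proves part 2. Part 3 follows from $t_1+\nu\sum_{j=2}^n\beta^{1-j}t_j=\beta^{1-n}f_n$. ∎

Thus OMP selects the whole chain if it starts from $c_1$ and no other rows are present. It remains to embed the chain in a flat matrix and to make OMP enter it from a residual that we do not control.

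### 3.3 A lower bound for all residual nodes

**Theorem 1.** *For every sufficiently large $k$, there is a graph as in Lemma 1, with $2k\le N\le16k^2$ and flat $U$, on which Algorithm 1 returns a set with*
$$\Gamma(S)\ge2^{\,k-4k^{4/5}}$$
*for every choice of the residual node.*

*Proof.* See Appendix B. ∎

In this graph, every row belongs to a small cluster of nearly parallel rows. The first selection stays in the cluster of the residual node, and the shape of that cluster determines the direction of $r_1$. There are two chains, so the rows of either chain can be steered into the other.

## 4 Sampling with Random Residuals

### 4.1 A single Gaussian residual

A Gaussian $r_0$ almost surely avoids the degeneracy of Remark 1. With high probability it is also nearly orthogonal to all rows of a matrix of polynomial size, so clusters cannot steer it. Nevertheless, the exponential rate is unchanged.

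**Theorem 2.** *For every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that the following holds for infinitely many $k$. There is a graph as in Lemma 1, with $2k\le N\le k^{C_\varepsilon}$ and flat $U$, on which Algorithm 1 started from $r_0\sim\mathcal N(0,I_k)$ satisfies*
$$\Pr\{\Gamma(S)\ge2^{(1-\varepsilon)k}\}\ge1-k^{-1/6}.$$

*Proof.* See Appendix C. ∎

The residual must be brought within inverse polynomial distance of a multiple of $c_1$ before any chain row is selected. Rows that remove only such small errors would have scores too low to be selected. We therefore attach them to auxiliary coordinates, called helpers. The residual in a helper supplies a high score once and is used up by that selection.

**Corollary 1.** *For the same $\varepsilon$ and $k$, and for any distribution of $r_0$ on $\mathbb R^k\setminus\{0\}$ fixed in advance, some graph and flat eigenvector matrix of the same size satisfy the conclusion of Theorem 2.*

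*Proof.* For orthogonal $O$, running on $UO$ from $r_0$ is the same as running on $U$ from $Or_0$. If $O$ is uniformly random, the direction of $Or_0$ is uniform. Hence some fixed $O$ attains the stated probability. Apply Lemma 1 to $UO$. ∎

### 4.2 Redrawing the residual

The preceding construction depends on the reuse of one residual. Consider instead the rule
$$r_{i-1}=P_S^\perp g_i,\qquad g_1,\dots,g_k\ \text{independent }\mathcal N(0,I_k),\tag{3}$$
where $S$ contains the first $i-1$ selections. This is the direction rule of vertex component analysis [15], and it also costs $O(Nk^2)$ operations.

**Theorem 3.** *For every flat $U$ with $N\ge2$, Algorithm 1 with the residuals (3) satisfies*
$$\mathbb E\log\Gamma(S)\le C\sqrt k\,\log^3N,$$
*where $C$ is an absolute constant.*

*Proof.* See Appendix D. ∎

By Markov's inequality, redrawing lowers the amplification on the graphs of Theorems 1 and 2 to at most $\exp(k^{1/2+o(1)})$, with probability tending to one.

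## 5 Conclusion

For $k$ samples on weighted graphs of polynomial size with equal leverage scores, the worst-case amplification of nondegenerate runs of Algorithm 1 has exponential base exactly $2$. This holds for the best residual node and for a Gaussian residual. Hence no rule for choosing the residual node can turn the error bound of [1] into a polynomial guarantee on all weighted graphs. Redrawing the residual gives a subexponential guarantee.

The examples are asymptotic. The first uses extremely close rows, and the second has a large exponent $C_\varepsilon$, so they do not conflict with the experiments in [1]. We have not treated unweighted graphs or residual vectors optimized for the given graph, and we do not claim that Theorem 3 is sharp.

## Appendix A: Proof of Proposition 1

This is the usual argument for partial pivoting [8, 9]. Let $U'$ consist of the eligible rows. Then $U'^\top U'\succeq(1-k/N)I\succeq I/2$, so every selected score is positive.

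Let $X$ have columns $r_{i-1}/(u_{s_i}^\top r_{i-1})$. By flatness, all entries of $U'X$ are at most $1$ in absolute value. The matrix $U_SX$ is unit lower triangular.

For an eligible row $u$, the vector $\lambda^\top=u^\top U_S^{-1}$ solves $\lambda^\top U_SX=u^\top X$. Thus $|\lambda_i|\le1+\sum_{a>i}|\lambda_a|$, which gives $|\lambda_i|\le2^{k-i}$. Consequently
$$\Gamma(S)^2\le2\|U'U_S^{-1}\|_F^2\le\tfrac23N4^k.\qquad∎$$

## Appendix B: Proof of Theorem 1

Put $\delta=k^{-1/5}$, $n=\lfloor(1-\delta)k\rfloor$, $\theta=1-\delta$ and $\beta=2\theta$, so that $\Delta=\delta$. Use the chain (2) in the standard basis $f_1,\dots,f_k$. Let $Q_i$ project onto the span of $f_i,\dots,f_k$.

**The base frame.** Complete each $t_j$ to an orthonormal basis uniformly at random. Let $\mathcal B_1$ be the union of these $n$ bases. Let $\mathcal B_2=O\mathcal B_1$, where $O$ is an independent uniformly random orthogonal matrix. Then $\mathcal B=\mathcal B_1\cup\mathcal B_2$ satisfies $\sum_{b\in\mathcal B}bb^\top=2nI$.

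With probability tending to one,
$$|b^\top c_i|\le\delta^{3/2}/20\quad(b\in\mathcal B\setminus\{t_1,\dots,t_n\},\ i\le n),\qquad\|Q_nb\|^2\ge\delta/4\quad(b\in\mathcal B_2).\tag{4}$$
Indeed, by (1), each inequality of the first kind fails with probability at most $2\exp(-(k-1)\delta^4/800)$. Each inequality of the second kind fails with probability $e^{-\Omega(\delta k)}$ by chi-square concentration, since $Q_n$ has rank at least $\delta k$.

By symmetry, the same statements hold for the rotated chain $Ot_1,\dots,Ot_n$, with $\mathcal B_1$ and $\mathcal B_2$ exchanged. Almost surely, no two members of $\mathcal B$ are parallel, and no member of $\mathcal B_1$ is orthogonal to a member of $\mathcal B_2$. Fix a frame with all these properties.

Let $b\in\mathcal B_2$. The projection of $c_1$ onto the orthogonal complement of $b,t_1,\dots,t_{i-1}$ is $\theta^{i-1}x_{b,i}$, where
$$x_{b,i}=c_i-\frac{b^\top c_i}{\|Q_ib\|^2}\,Q_ib .$$
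By (4), $\|x_{b,i}-c_i\|\le\delta/10$. Lemma 2 and (4) therefore give
$$|t_i^\top x_{b,i}|>|v^\top x_{b,i}|\qquad\text{for all }v\in\mathcal B\setminus\{t_i\}.\tag{5}$$

**The clusters.** Assign the target $c_1$ to each $b\in\mathcal B_2$, and the target $Oc_1$ to each $b\in\mathcal B_1$. For a unit vector $y_b$ near $b$, let $w_b$ be the normalized projection of this target onto $y_b^\perp$. It depends smoothly on $y_b$.

For small $\tau>0$, replace $b$ by the eight unit vectors
$$\sigma_a\big(\cos\phi_a\,y_b\pm\sin\phi_a\,w_b\big),\qquad\cos\phi_a=1-a\tau,\quad a=1,2,3,4,$$
where $(\sigma_1,\dots,\sigma_4)=(1,-1,-1,1)$. These vectors are pairwise nonparallel and sum to zero. The sum of the outer products over all clusters is
$$\Phi(\tau,y)=8\sum_{b\in\mathcal B}\big[(1-\zeta)\,y_by_b^\top+\zeta\,w_bw_b^\top\big],\qquad\zeta=1-\tfrac14\sum_{a=1}^4(1-a\tau)^2 .$$
This map is smooth and has constant trace. It equals $16nI$ at $\tau=0$, $y_b=b$.

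We restore tightness by a regularity argument as in [16]. At the point above, the derivative of $\Phi$ in $y$ maps onto the traceless symmetric matrices. To see this, let a traceless symmetric $X$ be orthogonal to its image. Then $z^\top Xb=0$ for all $z\perp b$, so every $b\in\mathcal B$ is an eigenvector of $X$. Nonorthogonal eigenvectors have the same eigenvalue. Hence $X$ is scalar, and so $X=0$.

The implicit function theorem now gives unit vectors $y_b(\tau)\to b$ with $\Phi=16nI$. Lemma 1 applies, with $N=16nk$.

**The run.** By symmetry, assume that the residual node belongs to the cluster of some $b\in\mathcal B_2$. For small $\tau$, the first selection is in the same cluster. Then $r_1$ is a nonzero vector in the plane of $y_b$ and $w_b$, orthogonal to the selected row. As $\tau\to0$, its direction converges, up to sign, to that of $x_{b,1}$.

Suppose that the next $i-1$ selections come from the clusters of $t_1,\dots,t_{i-1}$. The vectors $b,t_1,\dots,t_{i-1}$ are independent because $Q_ib\ne0$, so the associated projections converge. The direction of $r_i$ therefore converges, up to sign, to that of $x_{b,i}$. By (5), for small $\tau$ the next selection comes from the cluster of $t_i$.

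There are finitely many residual nodes and selection sequences, so one $\tau>0$ works for all of them. By Lemma 2 and continuity, we may also assume that the selected unit vectors have a singular value at most $2\beta^{1-n}$. Hence
$$\Gamma(S)\ge\tfrac12\sqrt{N/k}\,\beta^{n-1}\ge\beta^{n-1}.$$
Finally, $(n-1)\log_2\beta\ge((1-\delta)k-2)(1-2\delta)\ge k-4k^{4/5}$. ∎

## Appendix C: Proof of Theorem 2

We use the following standard estimate.

**Lemma 3.** *Let $X$ be a uniformly random $m$-dimensional subspace of $\mathbb R^p$. Fix a vector $z$ and a subspace $Y$ with $\dim Y\ge16m$. With probability at least $1-5e^{-m/2}$, every unit vector $x\in X$ satisfies*
$$|x^\top z|\le4\sqrt{m/p}\,\|z\|,\qquad\|\Pi_Yx\|\ge\tfrac13\sqrt{\dim Y/p}.$$

*Proof.* Write $X$ as the range of a $p\times m$ standard Gaussian matrix $G$. For $a\ge m$, the singular values of an $a\times m$ standard Gaussian matrix lie within $2\sqrt m$ of $\sqrt a$, except with probability $2e^{-m/2}$ [17]. Apply this to $G$ and $\Pi_YG$. Also $\|G^\top z\|\le2\sqrt m\|z\|$, except with probability $e^{-m/2}$. Taking ratios gives both bounds. ∎

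It suffices to prove the bound $2^{(1-5\varepsilon)k}$ for fixed $0<\varepsilon<1/10$. Asymptotic notation may depend on $\varepsilon$.

### C.1 The construction

Let $D$ be a large integer, and put
$$q=\lceil e^{D/10^4}\rceil,\qquad R=\lfloor\varepsilon D/300\rfloor,\qquad d=qD+1,\qquad k=d+3qR .$$
Thus $D=(10^4+o(1))\log k$ and $d\ge(1-\varepsilon)k$.

Write $\mathbb R^k=F\oplus H$, where $F$ has orthonormal basis $f_1,\dots,f_d$. In $F$, take the chain (2) with
$$n=\lfloor(1-\varepsilon)d\rfloor,\qquad\beta=2-2\varepsilon,\qquad\theta=1-L/q,\qquad L=10^4\varepsilon^{-3}.$$
For large $D$ we have
$$\Delta\ge\varepsilon,\qquad\|c_i\|\le\sqrt{q/L},\qquad\|c_1\|\ge\tfrac12\sqrt{q/L},\qquad\theta^n\ge e^{-2LD}.$$

Set $\omega=\theta^nk^{-10}$ and $M=\lceil1/\omega\rceil=k^{O(1)}$. Since $\log(1/\omega)=O(R)$, there is a constant $\delta\in(0,1/100)$, depending only on $\varepsilon$, such that
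$$(8\delta)^{R/3}\le\omega .\tag{6}$$
A number $\eta\in[\eta_0,2\eta_0]$, where $\eta_0=(\log k)^{-2/3}$, will be fixed below.

Let $c=c_1/\|c_1\|$ and $Z=F\cap c^\perp$. Split $Z$ orthogonally into $D$-dimensional *blocks* $B_1,\dots,B_q$. Split $H$ orthogonally into three-dimensional *helpers* $H_{b,l}$, for $b\le q$ and $l\le R$. Put $H_b=\bigoplus_lH_{b,l}$.

Take congruent $\delta$-nets $\mathcal W_b$ of the unit spheres of the blocks, and congruent $\omega$-nets $\mathcal V_{b,l}$ of the unit spheres of the helpers. Enlarge each net so that, as a multiset, it is a union of orthonormal bases and their negatives. Their sizes are at most $2D(3/\delta)^D$ and $6(3/\omega)^3$, both polynomial in $k$. Apply one uniformly random orthogonal map $O$ of $Z$ to all blocks and their nets.

The frame consists of the following unit vectors, called *atoms*.

- **Hard atoms:** all $w\in\mathcal W_b$.
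- **Soft atoms:** all $(h+\rho w)/\sqrt{1+\rho^2}$ with $h\in\mathcal V_{b,l}$, $w\in\mathcal W_b$ and $\rho\in\{0,\eta/M,2\eta/M,\dots,\eta\}$.
- **Chain atoms:** $t_1,\dots,t_n$.
- **Padding atoms:** a uniformly random completion of each $t_j$ to an orthonormal basis of $F$, and $J$ copies of the vectors $\pm\sqrt\kappa\,c+\sqrt{1-\kappa}\,o_j$. Here $o_1,\dots,o_{d-1}$ is a uniformly random orthonormal basis of $Z$, and $J$ is the number of hard and soft atoms.

All these random choices are independent of each other and of $g=r_0$.

We now choose $\kappa$ and $\eta$ to make the frame tight. By the symmetry of the nets, the outer products of the hard and soft atoms sum to $\mu_Z\Pi_Z+\mu_H\Pi_H$, with $\mu_Z,\mu_H\le J$. Set
$$\kappa=\frac{\mu_Z+2J}{2Jd}\le\frac2d .$$
The outer products of all atoms then sum to $\mu\Pi_F+\mu_H\Pi_H$, where $\mu=n+(1-1/d)(\mu_Z+2J)\ge\mu_H$.

As $\eta$ increases from $\eta_0$ to $2\eta_0$, $\mu$ increases and $\mu_H$ decreases by $\Omega(M\eta_0^2)>1$, both continuously. Fix $\eta$ so that $\mu-\mu_H$ is an integer. Add that many copies of an orthonormal basis of $H$ taken from the helper nets. These vectors are already soft atoms, with $\rho=0$. Finally, add the negative of every atom. Lemma 1 applies, and $2k\le N=k^{O(1)}$.

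Put $\xi=\sqrt{12\log k/(d-1)}$, so that $\sqrt\kappa\le\xi\le1/(20\sqrt q)$. There are $O(k^2)$ distinct padding atoms. By (1), for any $x$ independent of the padding, with probability $1-O(k^{-4})$,
$$|v^\top x|\le\frac{\|\Pi_Fx\|}{10\sqrt q}\qquad\text{for every padding atom }v.\tag{7}$$

Almost surely, two atoms tie only when their projections under $P_S^\perp$ agree up to sign. Either choice then gives the same span. We may therefore compute the residuals with ties broken by fixed labels. The chain atoms will win strictly, up to sign.

### C.2 First stage: steering the residual

Let $\gamma=c^\top g$ and $y_{b,l}=\max_{h\in\mathcal V_{b,l}}h^\top g$. With probability $1-O(k^{-1/5})$, all of the following hold.

- We have $1/k\le|\gamma|\le\log k$.
- The component of $g$ in each block and each helper has norm at most $\log k$.
- Every $y_{b,l}$ is at least $k^{-2/5}$.
- For every $b$, at least $R/2$ of the $y_{b,l}$ are at least $\eta$.

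The first two are standard Gaussian estimates. For the last two, note that the $y_{b,l}$ are independent and $\Pr\{y_{b,l}\le t\}=O(t^3)$. The failure probabilities are thus $O(k\cdot k^{-6/5})$ and $q2^RO(\eta^3)^{R/2}$, and the latter is smaller than any power of $1/k$. Assume these events.

First run OMP with only the hard and soft atoms. Stop when every helper has been *used*, meaning that one of its soft atoms has been selected. Let $e_b$ be the component of the current residual in $B_b$. Before the run stops, the winning score is at least
$$\max\Big\{k^{-2/5},\ \tfrac12\max_b\|e_b\|\Big\}.\tag{8}$$
The first value is supplied by an unused helper and the second by a hard atom. In particular, the selected atoms are independent, and the run stops within $k$ steps.

**No helper is used twice.** At the first use of a helper, the selected $h$ maximizes $h^\top g$, up to the overall sign of the atom. Afterwards, the part of the residual in this helper orthogonal to $h$ has norm at most $\omega\log k$. Its component along $h$ is $-\rho w^\top e_b$, by orthogonality to the selected atom. Every soft atom of this helper therefore has score at most $\omega\log k+2\eta\|e_b\|$, which is less than (8).

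**The effect of one selection.** A selection in block $b$ changes the residual only in $B_b\oplus H_b$. Write $e=e_b$ and $P=P_S^\perp$ before the selection, and $e'$ for the new value of $e_b$. If $e=0$, the selection is soft with $\rho=0$, and $e'=0$. Assume $e\ne0$, and put $\hat e=e/\|e\|$.

Up to sign, the selected $w$ may be taken to maximize $a=w^\top e$. Hence $\|w-\hat e\|\le\delta$ and $(1-\delta)\|e\|\le a\le\|e\|$.

Let $z=-\sum_j\rho_j(w_j^\top e)h_j$, where the sum is over the earlier soft selections of this block. Then $e+z$ is orthogonal to every selected atom. Thus
$$\|Pe-e\|\le\|z\|\le\sqrt R\,\eta\|e\|=o(\|e\|),$$
and so $\|Pw-\hat e\|\le2\delta$ for large $k$.

The projection update gives $e'=\Pi_{B_b}(e-\lambda Pw)$, where
$$\lambda=\frac a{\|Pw\|^2}\quad\text{(hard atom)},\qquad\lambda=\frac{\rho(y+\rho a)}{1+\rho^2\|Pw\|^2}\quad\text{(soft atom, with }y=y_{b,l}).$$
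Therefore
$$\|e'\|\le\big|\|e\|-\lambda\big|+2\delta\lambda .\tag{9}$$
The soft score $(y+\rho a)/\sqrt{1+\rho^2}$ increases up to $\rho=a/y$ and then decreases. There are three cases.

1. *A hard selection.* Here $(1-\delta)\|e\|\le\lambda\le(1+5\delta)\|e\|$, so $\|e'\|\le8\delta\|e\|$.
2. *A soft selection with $a/y\le\eta$.* The selected $\rho$ is within $\omega$ of $a/y$. At $\rho=a/y$ we have $a\le\lambda\le(1+\eta^2)a$, and on $[0,\eta]$ we have $|\partial\lambda/\partial\rho|=O(y+a)=o(k)$. Hence $\|e'\|\le8\delta\|e\|+k\omega$.
3. *A soft selection with $a/y>\eta$.* Here $\rho=\eta$ and $\lambda\le(1+\eta^2)a$. This atom scores at least as much as the hard atom $w$, so $y+\eta a\ge a$ and $\lambda\ge\eta\|e\|/2$. By (9), $\|e'\|\le(1-\eta/4)\|e\|$.

**The end of the run.** After $j$ selections in a block, of which $j'$ are in cases 1 or 2,
$$\|e_b\|\le(1-\eta/4)^{j-j'}(8\delta)^{j'}\log k+k^2\omega .\tag{10}$$
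Thus $\|e_b\|\le\eta^2$ at all times after the first $O(\eta^{-1}\log\log k)=o(R)$ selections in the block. From then on, every helper with $y_{b,l}\ge\eta$ falls in case 2 when it is used. At least $R/3$ selections are therefore in case 2. By (6) and (10), $\|e_b\|\le2k^2\omega$ at the end.

The same bound holds after $\lceil R/3\rceil$ hard selections, and (8) then excludes further hard selections in that block. So each block contributes at most $2R$ atoms. Including the helper components estimated above, the final residual $r$ satisfies
$$\|r-\gamma c\|\le k^3\omega=\theta^nk^{-7}.\tag{11}$$

**The other atoms do not interfere.** By the rotational invariance of $g$, this run, written in coordinates that rotate with $O$, is independent of $O$. At each step, the vector $\bar e=\sum_be_b$ therefore has a uniformly random direction in $Z$.

The component of the residual in $F$ is $\gamma c+\bar e$, and $|t_j^\top c|\le1/\|c_1\|$. By (1) and (7), with probability $1-O(k^{-3})$, every chain or padding atom has score at most
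$$k^{-1/2+o(1)}+\frac{\|\bar e\|}{10\sqrt q}$$
at every step. This is less than (8), since $\max_b\|e_b\|\ge\|\bar e\|/\sqrt q$. Hence OMP on the whole frame begins with the run just described.

### C.3 Second stage: selecting the chain

Condition on the first-stage run in the rotating coordinates, so that $O$ is still uniform. In those coordinates, choose a $2R$-dimensional subspace $E_b\subset B_b$ containing every $w$ selected in block $b$. Then $E=\bigoplus_bE_b$ is a uniformly random subspace of $Z$, with $\dim E\le\varepsilon d/150$. All first-stage atoms lie in $E\oplus H$.

For $i\le n$, let $P_i$ project onto the orthogonal complement of the first-stage atoms and $t_1,\dots,t_{i-1}$. Put $x_i=P_ic_i$. If exactly these atoms have been selected, then Lemma 2 and (11) show that the residual is
$$\frac{\gamma\theta^{i-1}}{\|c_1\|}\,(x_i+x_i'),\qquad\|x_i'\|\le k^{-5}.\tag{12}$$
It remains to show that $t_i$ has the largest score against $x_i$, by a margin independent of $k$.

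Let $F_i=\operatorname{span}(f_i,\dots,f_d)$ and $Y_i=F_i\cap c_i^\perp$. Then $Y_i\subset Z$ and $\dim Y_i=d-i\ge\varepsilon d$. Write
$$\Pi_Fx_i=\alpha_ic_i+z_i,\qquad z_i\in Y_i .$$
The following estimates hold for all indices simultaneously, with probability $1-O(k^{-3})$.

**The coefficient $\alpha_i$.** Since $\dim Y_i\ge144\dim E$, Lemma 3 gives
$$|x^\top c_i|/\|c_i\|\le\|\Pi_{Y_i}x\|\qquad\text{for all }x\in E.$$
So $c_i$ makes an angle of at least $\pi/4$ with the subspace $\Pi_{F_i}E$. The projection onto $F_i$ of every atom defining $P_i$ lies in this subspace. Hence
$$\alpha_i\|c_i\|^2=\|P_ic_i\|^2\ge\operatorname{dist}(c_i,\Pi_{F_i}E)^2\ge\|c_i\|^2/2,$$
that is, $\alpha_i\ge1/2$.

**Chain atoms.** An orthogonal map of $Y_i$, extended by the identity, preserves the law of $O$. It fixes $c_i$, $H$ and $f_1,\dots,f_{i-1}$. Thus $z_i$ has a uniformly random direction in $Y_i$. By (1),
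$$|t_j^\top z_i|\le\sqrt{\frac{12\log k}{\varepsilon d}}\sqrt{\frac qL}\le\frac1{\sqrt{\varepsilon L}}=\frac\varepsilon{100}.$$
By Lemma 2, the score of $t_i$ is at least $1/6-\varepsilon/100$. It exceeds the score of every other $t_j$ by at least $\varepsilon/6-\varepsilon/50$.

**Hard and soft atoms.** Fix a block $b$. Define $\tilde P$ as $P_i$ but without the selected atoms of block $b$, and put $\tilde x=\tilde Pc_i$. Condition on the action of $O$ on the subspaces $E_{b'}$ with $b'\ne b$. This determines $\tilde P$ and $\tilde x$. The block $B_b$ is then uniform in
$$Z'=Z\cap\Big(\bigoplus_{b'\ne b}E_{b'}\Big)^\perp,\qquad\dim Z'\ge d/2 .$$
The subspace $Y_i\cap Z'$ has dimension at least $\varepsilon d/2$ and lies in the range of $\tilde P$. Lemma 3 gives, for all $u\in B_b$,
$$|u^\top\tilde x|\le\frac6{\sqrt L}\|u\|,\qquad\|\tilde Pu\|\ge\frac{\sqrt\varepsilon}5\|u\|.\tag{13}$$
The projection $\tilde P$ is the identity on $H_b$, and $\tilde x\perp H_b$. Hence (13) holds for all $u\in B_b\oplus H_b$.

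The difference $\tilde x-x_i$ is the projection of $\tilde x$ onto a subspace of $\tilde P(B_b\oplus H_b)$. Since $(\tilde Pu)^\top\tilde x=u^\top\tilde x$, (13) gives $\|\tilde x-x_i\|\le30/\sqrt{\varepsilon L}$. Every hard or soft atom of block $b$ therefore has score at most
$$36/\sqrt{\varepsilon L}=0.36\,\varepsilon<0.04 .$$

**Padding atoms.** By (7), their scores are at most $\|c_i\|/(10\sqrt q)<\varepsilon/100$.

These margins exceed the error in (12). By induction, OMP selects $t_1,\dots,t_n$, up to sign. All selected scores so far are positive, so the selected atoms are independent and this happens within $k$ iterations. Lemma 2 yields
$$\Gamma(S)\ge(2-2\varepsilon)^{n-1}\ge2^{(1-5\varepsilon)k}.$$

The total failure probability, over the frame and $g$, is $O(k^{-1/5})$. By averaging, for large $D$ some fixed frame has failure probability at most $k^{-1/6}$ over $g$. ∎

## Appendix D: Proof of Theorem 3

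Let $P_i$ be the value of $P_S^\perp$ after $i$ selections, and let $\mathbb E_i$ denote expectation given these selections. For $0\le i<k$, define
$$\phi(x)=\max_j|u_j^\top x|,\qquad W_i=\mathbb E_g\,\phi(P_ig)^2,\qquad\pi_{i+1}=\|P_iu_{s_{i+1}}\|,$$
where $g$ is an independent standard Gaussian vector. By flatness, $s_{i+1}$ attains $\phi(r_i)$. Since $\|x\|^2/N\le\phi(x)^2\le\|x\|^2$, we have $1/N\le W_i\le k$ and, almost surely, $\pi_{i+1}\ge N^{-1/2}$. Put $K=10\log(2N)$.

**Correlation with earlier selections.** For $a\le i$, write $P_ag=x+x'$ with $x=P_ig$. The two terms are independent and centered. If $j$ attains $\phi(x)$, then
$$\mathbb E_{x'}\phi(x+x')^2\ge\mathbb E_{x'}(u_j^\top x+u_j^\top x')^2=\phi(x)^2+\|(P_a-P_i)u_j\|^2 .$$
Thus $W_i$ is nonincreasing, and
$$\mathbb E_i\|(P_a-P_i)u_{s_{i+1}}\|^2\le W_a-W_i .\tag{14}$$

**Small pivots are rare.** Call step $i+1$ *weak* if $\pi_{i+1}^2<W_i/(4K^2)$. Let
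$$p_i=\Pr\nolimits_g\{\phi(P_ig)^2\le W_i/(4K)\}.$$
Except with probability $N^{-4}$, we have $(u_j^\top r_i)^2\le K\|P_iu_j\|^2$ for all $j$. So the conditional probability of a weak step is at most $p_i+N^{-4}$.

For a standard normal variable $\zeta$, separating the terms that violate this inequality gives
$$W_i\le K\,\mathbb E_i\pi_{i+1}^2+k\,\mathbb E\big[\zeta^2\mathbf 1_{\zeta^2>K}\big].$$
By Cauchy–Schwarz, the last term is at most $\sqrt6\,N(2N)^{-5/2}\le W_i/2$. Hence $\mathbb E_i\pi_{i+1}^2\ge W_i/(2K)$.

For $i\le k-2$, write $P_ig=x+x'$ with $x=P_{i+1}g$. Testing with a maximizer for $x$, and with the row $u_{s_{i+1}}$, gives
$$\mathbb E_{x'}\phi(x+x')^2\ge\max\{\phi(x)^2,\pi_{i+1}^2\}.$$
Anderson's inequality [18] states that translating a centered Gaussian vector cannot increase the probability of a symmetric convex set. It implies $\Pr\{\phi(x)^2\le W_i/(4K)\}\ge p_i$. Therefore
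$$\mathbb E_i(W_i-W_{i+1})\ge p_i\Big(\mathbb E_i\pi_{i+1}^2-\frac{W_i}{4K}\Big)\ge\frac{p_iW_i}{4K}.$$
Since $\sum_{i\le k-2}(W_i-W_{i+1})/W_i\le\log(kN)$, the expected number of weak steps is $O(K^2)$.

**A block decomposition.** Group the steps $i+1$ into epochs according to the value of $\lfloor\sqrt k\log W_i\rfloor$. There are $O(\sqrt kK)$ epochs. If the epoch of step $i+1$ begins with step $a+1$, then $a$ is determined by the first $i$ selections, and $W_a-W_i\le2W_i/\sqrt k$.

Give step $i+1$ the charge $1$ if it is weak, and the charge $\|(P_a-P_i)u_{s_{i+1}}\|^2/\pi_{i+1}^2$ otherwise. By (14), the expected total charge is $O(\sqrt kK^2)$.

Split each epoch greedily into maximal intervals that either consist of one step or have total charge at most $1/4$. Two consecutive intervals of an epoch have total charge greater than $1/4$. The number $T$ of intervals therefore satisfies $\mathbb ET=O(\sqrt kK^2)$.

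In the Gram–Schmidt basis of the selected rows, $U_S$ is lower triangular, with diagonal $\pi_1,\dots,\pi_k$ and norm at most $1$. The diagonal block of each interval has the form $\operatorname{diag}(\pi)(I+X)$ with $\|X\|_F\le1/2$. Its inverse has norm at most $2\sqrt N$.

For a block triangular matrix $A$ of norm at most $1$, with diagonal blocks $A_1$ and $A_2$, the block inverse formula gives
$$1+\|A^{-1}\|\le(1+\|A_1^{-1}\|)(1+\|A_2^{-1}\|).$$
Iterating this inequality yields $\Gamma(S)\le(3\sqrt N)^T$. Taking logarithms and expectations completes the proof. ∎
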